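# Is Generalized Cross-Validation a Cross-Validation?

Claude

*Autonomous unpublished manuscript*

## Real Rotations, Hadamard Matrices, and the Best Possible Approximation

**Summary.** The generalized cross-validation function $V(\lambda)$ of a smoothing spline is usually explained as ordinary cross-validation carried out after a rotation of the data. The matrix that Craven and Wahba use for this purpose is complex. We ask whether a real rotation, independent of $\lambda$, can take its place.

For the cubic spline on any $n\ge5$ distinct points, it can if and only if a Hadamard matrix of order $n$ exists. We then study the relative error of the best real rotation, uniformly over the data and over $\lambda$. For large $n$ it is $O(1/n)$ on every mesh, and this order is attained on some mesh when $4\nmid n$. For equally spaced data and splines of fixed degree $2m-1\ge3$, it is of exact order $n^{-2}$ when $4\nmid n$, and smaller than every power of $n$ when $4\mid n$. None of these bounds assumes Hadamard's conjecture.

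*Subject Classifications.* 65D10, 62G08, 05B20.

## 1. Introduction

Real data $y_i=g(t_i)+\varepsilon_i$ are given at points $0\le t_1<\dots<t_n\le1$, where $n>m\ge1$. The smoothing spline minimizes

$$\frac1n\sum_{i=1}^n(f(t_i)-y_i)^2+\lambda J(f),\qquad J(f)=\int_0^1(f^{(m)})^2,$$

over $f\in W_2^{(m)}$. Its values at the mesh points form the vector $A(\lambda)y$. Put $B=I-A(\lambda)$. Craven and Wahba [2] choose $\lambda$ by minimizing

$$V(\lambda)=n\|By\|^2/(\operatorname{Tr}B)^2 .$$

They motivate $V$ as follows [2, Sects. 1 and 3]. Rotate Euclidean $n$-space so that $A(\lambda)$ becomes circulant, and then leave out one coordinate at a time. The same argument appears in Golub, Heath and Wahba [6], and Wahba [15] recalls it as the origin of the method. Optimality theorems for $V$, such as that of Li [9], do not depend on it.

The rotation in [2] contains the complex Fourier matrix as a factor. For real data this matters: for all but at most two choices of the omitted complex coordinate, the other $n-1$ determine $y$, so nothing has been withheld. We ask whether $V$ is the cross-validation function of some *real* coordinate system and, if it is not, how nearly it is one.

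Let $\Gamma$ be a real orthogonal matrix with rows $\gamma_1',\dots,\gamma_n'$. It may depend on $m$ and on the mesh, but not on $y$ or $\lambda$. We use the same letter for a function and for its vector of values. Let $g^{[k]}$ minimize

$$\frac1n\sum_{l\ne k}\bigl(\gamma_l'(f-y)\bigr)^2+\lambda J(f),$$

and define

$$V_\Gamma(\lambda)=\frac1n\sum_{k=1}^n\bigl(\gamma_k'(y-g^{[k]})\bigr)^2,$$

$$\Delta(\Gamma)=\sup_{\lambda>0,\ By\ne0}\left|\frac{V_\Gamma(\lambda)}{V(\lambda)}-1\right|,\qquad \Delta_n=\inf_\Gamma\Delta(\Gamma).$$

If some $g^{[k]}$ is not unique, we put $\Delta(\Gamma)=\infty$. The supremum runs over all data, so no assumption on $g$ or on the errors is needed.

Our results are the following.

**Theorem 2.1.** *On any mesh, there is a real orthogonal $\Gamma$ with $V_\Gamma=V$ for all $y$ and $\lambda$ if and only if $\{\pm1\}^n$ contains $n-m$ mutually orthogonal vectors. For $n\ge m+3$ this requires $4\mid n$. If also $m\le2$, it is equivalent to the existence of a Hadamard matrix of order $n$.*

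Thus, for cubic splines, the assertion that a real rotation works whenever $4\mid n$ is equivalent to Hadamard's conjecture.

**Theorem 4.1.** *There are absolute constants $C$ and $n_*$ such that $\Delta_n\le C/n$ for all $n\ge n_*$, all $m<n$ and all meshes. If $n\ge6m$ and $4\nmid n$, there is a mesh on which $\Delta_n\ge1/(100n)$.*

**Theorem 5.1.** *Fix $m\ge2$ and let $t_i=i/n$. There are $c,C>0$ such that, for all large $n$,*

$$cn^{-2}\le\Delta_n\le Cn^{-2}\quad\text{if }4\nmid n,\qquad\qquad \Delta_n\le\exp(-n^{1/200})\quad\text{if }4\mid n .$$

The problem amounts to making the diagonal of $\Gamma A(\lambda)\Gamma'$ nearly constant for all $\lambda$ at once. For one symmetric matrix an exactly constant diagonal can always be obtained (Horn [7]). Pairs of matrices are treated by Damm and Faßbender [3].

The closest work on the approximate problem concerns orthogonal matrices whose entries all have modulus close to $n^{-1/2}$; see Jaming and Matolcsi [8] and Alexeev, Jasper and Mixon [1]. For odd $n$ the relative error in such entries cannot be of smaller order than $n^{-1/2}$ (see Sect. 4). Our upper bounds therefore rest on cancellation along each row. We borrow the idea of stacking Paley matrices from work on partial Hadamard matrices (de Launey and Gordon [4]), and we use the Rudin–Shapiro signs [13].

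In Sect. 2 we express $V_\Gamma/V$ through the weights of [2] and prove Theorem 2.1. In Sect. 3 we describe a way of assembling orthogonal matrices. Sects. 4 and 5 treat arbitrary and equally spaced meshes. Two lemmas are proved in the Appendix.

## 2. The Cross-Validation Function in Rotated Coordinates

We have $A(\lambda)=(I+\lambda\Omega)^{-1}$, where $y'\Omega y/n$ is the least value of $J(f)$ among the interpolants of $y$. By Demmler and Reinsch [5], the eigenvalues of $\Omega$ satisfy

$$0=d_1=\dots=d_m<d_{m+1}<\dots<d_n .$$

Let $u_j$ be corresponding orthonormal eigenvectors. The eigenvalues of $B$ are $b_j=\lambda d_j/(1+\lambda d_j)$. Choosing $\Gamma$ is the same as choosing the orthogonal matrix $O$ with entries $O_{kj}=\gamma_k'u_j$. Put $c_{kj}=nO_{kj}^2-1$ and

$$\rho_k(\lambda)=\frac{n\,\gamma_k'B\gamma_k}{\operatorname{Tr}B}=1+\frac{\sum_jc_{kj}b_j}{\sum_jb_j},\qquad \delta(\Gamma)=\sup_{k,\lambda}|\rho_k(\lambda)-1| .\tag{2.1}$$

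The $\rho_k^2$ are the weights (1.14) of [2] in the new coordinates, and $\sum_k\rho_k=n$.

The spline $g^{[k]}$ is unique exactly when $\gamma_k$ is not the vector of values of a polynomial of degree less than $m$, that is, when $\rho_k>0$. Let $e=\gamma_k'(y-g^{[k]})$. As in [2, Lemma 3.1], $g^{[k]}$ solves the full smoothing problem for the data $y-e\gamma_k$. Hence $\gamma_k'B(y-e\gamma_k)=0$, and so

$$e=\frac{\gamma_k'By}{\gamma_k'B\gamma_k},\qquad \frac{V_\Gamma}{V}=\frac{\sum_k\rho_k^{-2}z_k^2}{\sum_kz_k^2},\qquad z=\Gamma By.\tag{2.2}$$

**Lemma 2.1.** *Write $\delta=\delta(\Gamma)$ and $\Delta=\Delta(\Gamma)$.*

(i) *If $\delta\le1/4$, then $\Delta\le4\delta$.*

(ii) *If $\Delta=0$, then $\delta=0$.*

(iii) *If $n\ge6m$, then $\Delta\ge\min\{\delta/2,\ 1/(100n)\}$.*

*Proof.* Part (i) follows from (2.2).

Now suppose $\Delta<\infty$. Sum the inequality $V_\Gamma\le(1+\Delta)V$ over the data vectors $y=u_j/\sqrt{b_j}$, $j>m$. This gives $\sum_k\rho_k^{-1}\le(1+\Delta)n$, or

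$$\sum_k(\rho_k-1)^2/\rho_k\le n\Delta .$$

Part (ii) follows.

For (iii), assume $\Delta\le1/(100n)$. Then $\rho_k\ge0.9$ for all $k$ and $\lambda$. Let $\Pi$ be the orthogonal projection onto the range of $\Gamma B$. Letting $\lambda\to\infty$ gives $\Pi_{kk}\ge0.9(1-m/n)\ge3/4$.

Fix $\lambda$, put $\theta_l=\rho_l^{-2}-1$, and choose $k$ with $|\theta_k|$ largest. In (2.2) let $z$ be the $k$th column of $\Pi$. Since $\sum_l\Pi_{lk}^2=\Pi_{kk}$,

$$\Delta\,\Pi_{kk}\ge\Bigl|\sum_l\theta_l\Pi_{lk}^2\Bigr|\ge|\theta_k|\,\Pi_{kk}(2\Pi_{kk}-1).$$

Hence $|\rho_l-1|\le|\theta_l|\le2\Delta$ for all $l$. ∎

*Proof of Theorem 2.1.* By Lemma 2.1, $V_\Gamma=V$ if and only if $\sum_jc_{kj}b_j(\lambda)$ vanishes identically for every $k$. The functions $b_j$, $j>m$, have distinct poles and are therefore linearly independent. The condition thus says that the last $n-m$ columns of $\sqrt n\,O$ have entries $\pm1$. Any $n-m$ orthonormal columns can be completed to an orthogonal matrix, so the first assertion follows.

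If $h_1,h_2,h_3$ are orthogonal sign vectors, then $n=(h_1+h_2)'(h_1+h_3)$ is divisible by 4. This proves the second assertion.

If $m=1$, the remaining column of $\sqrt n\,O$ also has entries $\pm1$. If $m=2$, let $v_k\in\mathbb R^2$ consist of the first two entries in row $k$ of $\sqrt n\,O$. Then $\|v_k\|^2=2$. For $k\ne l$, the number $-v_k'v_l$ is a sum of $n-2$ signs, so it is even. Any two of the $v_k$ are therefore parallel or perpendicular. A rotation of the plane taking $v_1$ to $(1,1)$ produces a Hadamard matrix. The converse is immediate. ∎

The last assertion extends to $m\le7$ by Verheiden's theorem [14] that a partial Hadamard matrix lacking at most seven rows can be completed.

We remark that for $n\ge m+3$ no real rotation makes $A(\lambda)$ circulant, since a real symmetric circulant has at most two simple eigenvalues.

We remark also that the obstruction disappears if the omitted directions need not be orthogonal. Let $H$ be a Hadamard matrix of any order $N\ge n$, and put $\gamma_k=n^{-1/2}\sum_{j\le n}H_{kj}u_j$ for $k\le N$. Predict each $\gamma_k'y$ from the projection of $y$ on $\gamma_k^\perp$. By the first formula in (2.2), the mean of the $N$ squared prediction errors is exactly $V(\lambda)$.

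Both of our lower bounds use the following quantitative form of the obstruction.

**Lemma 2.2.** *If $4\nmid n$ and $S$ is any set of three columns, then $\sum_{j\in S}\sum_k|c_{kj}|\ge1$.*

*Proof.* Let $h_j\in\{\pm1\}^n$ be a vector of signs of column $j$. The three vectors $h_j$ cannot be mutually orthogonal, so $|h_i'h_j|\ge1$ for some $i\ne j$ in $S$. Columns $i$ and $j$ of $O$ are orthogonal, and hence

$$1\le\sum_k\bigl|1-n|O_{ki}O_{kj}|\bigr|\le\sum_k\max(|c_{ki}|,|c_{kj}|).$$

The last step holds because $n|O_{ki}O_{kj}|$ lies between $1+c_{ki}$ and $1+c_{kj}$. ∎

## 3. Hadamard Matrices and the Assembly of Rotations

**Lemma 3.1.** *Every large multiple $N$ of 4 is a sum of three orders of Hadamard matrices, each equal to $N/3+o(N)$.*

*Proof.* For every odd prime $p$ there is a Hadamard matrix of order $2(p+1)$ (Paley [11]). Every large odd integer $M$ is a sum of three primes, each equal to $M/3+o(M)$ (see [10]). Take $M=N/2-3$. ∎

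We need orthonormal bases $e_1,\dots,e_\nu$ of $\mathbb R^\nu$ which satisfy, with an absolute constant $C$,

$$\Bigl|\sum_{j\le l}e_j(k)^2-\frac l\nu\Bigr|\le\frac{Cl}{\nu^2}\qquad\text{for all }k\text{ and }l.\tag{3.1}$$

This condition implies $e_j(k)^2=O(1/\nu)$. It holds trivially for the normalized columns of a Hadamard matrix. The next lemma, proved in the Appendix, supplies odd orders.

**Lemma 3.2.** *A basis satisfying (3.1) exists whenever $\nu=2^a+1$.*

Our matrices are assembled as follows. Divide the $n$ rows into $L$ *classes* of sizes $n_i$, and put $\pi_i=n_i/n$. For each class choose an orthonormal basis of the vectors supported on it. Divide all these basis vectors into *groups*, each containing at most one vector from each class. Mix the vectors of each group by an orthogonal matrix. The resulting vectors, in any order, are the columns of an orthogonal matrix $O$.

On class $i$, column $j$ is a multiple of a single basis vector. Let $p_{ij}$ be the square of that multiple. Then $\sum_ip_{ij}=1$ and $\sum_jp_{ij}=n_i$. We use three kinds of groups.

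- A *single* is one basis vector, used as a column.
- A *pair* consists of two basis vectors, mixed by a plane rotation.
- A *full group* has one vector from each class. Its *leading* column has $p_{ij}=\pi_i$. Its $L-1$ *trailing* columns together give weight $1-\pi_i$ to class $i$.

To *merge* several lists, give item $l$ of a list of length $M$ the time $l/M$, and sort all items by time. An initial segment ending at time $t$ contains $tM+O(1)$ items of that list.

## 4. Optimal Rotations for an Arbitrary Mesh

*Proof of the upper bound in Theorem 4.1.* We first show that, for every large $n$, the space $\mathbb R^n$ has a basis satisfying (3.1).

Let $s\in\{0,1,2,3\}$ be the remainder of $n$ modulo 4, and choose $2^a\in(n/20,n/10]$. Form $s$ classes of size $2^a+1$. The number of remaining rows is a multiple of 4, and we divide them into three classes by Lemma 3.1. Every class then has more than $n/20$ rows and has a basis satisfying (3.1).

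Put $r=\lfloor n/40\rfloor$. For $j\le r$, make a full group from the $j$th basis vectors of the classes, and place its leading column in position $j$. For $l\le r$ and a row in class $i$, the first $l$ squared entries have sum

$$\pi_i\Bigl(\frac l{n_i}+O(l/n^2)\Bigr)=\frac ln+O(l/n^2).$$

Fill the other positions by merging $L+1$ lists. One list consists of the $r$ blocks of trailing columns. The others consist of the $n_i-r$ unused basis vectors of each class, taken as singles. Every list keeps its natural order.

Consider an initial segment of $l>r$ columns, ending at time $t$. By (3.1), its squared entries in a row of class $i$ have sum

$$\frac{\pi_ir+(1-\pi_i)tr+t(n_i-r)}{n_i}+O(1/n)=\frac rn+t\Bigl(1-\frac rn\Bigr)+O(1/n).$$

The main term is the same for all rows, and the average of these sums over the rows is $l/n$. Each sum is therefore $l/n+O(1/n)$. Since $l>r$, this proves (3.1) with $\nu=n$.

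Now let $\Gamma$ take $u_n,u_{n-1},\dots,u_1$ to these basis vectors, in that order. Then $|\sum_{j>n-l}c_{kj}|\le Cl/n$ for all $k$ and $l$. The $b_j$ are nonnegative and nondecreasing, so summation by parts gives

$$\Bigl|\sum_jc_{kj}b_j\Bigr|\le\frac Cn\sum_jb_j .$$

Thus $\delta(\Gamma)\le C/n$, and Lemma 2.1(i) applies. ∎

*Proof of the lower bound in Theorem 4.1.* Fix $n-3$ points in $(0,1)$. For $i=1,2,3$, add a point at distance $h^i$ from the $i$th of them. Let $\partial_iy$ be the difference of the data at these two neighbouring points, and put $\beta=\min(m,2)$. As $h\to0$ with $n$ fixed,

$$\|y\|^2+y'\Omega y\ \asymp\ \|y\|^2+\sum_{i=1}^3h^{-i\beta}(\partial_iy)^2 .$$

Indeed, the lower estimate follows from $|f(t+u)-f(t)|^2\le C|u|^\beta(\|y\|^2+J(f))$, which holds for every interpolant $f$. For the upper estimate use piecewise linear interpolation if $m=1$. If $m\ge2$, use linear functions multiplied by fixed smooth cutoffs.

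Consequently the three largest $d_j$ have orders $h^{-\beta},h^{-2\beta},h^{-3\beta}$, and the others stay bounded. For each $l=1,2,3$ we can therefore choose $\lambda$ so that $b_j\to1$ for $j>n-l$ and $b_j\to0$ otherwise. By (2.1),

$$\Bigl|\sum_{j>n-l}c_{kj}\Bigr|\le l\,\delta(\Gamma)+o(1).$$

This is uniform in $\Gamma$, because $|c_{kj}|\le n$ and $\delta(\Gamma)\le n$. Lemma 2.2, applied to the last three columns, gives $1\le9n\,\delta(\Gamma)+o(1)$. For small $h$ we obtain $\delta(\Gamma)\ge1/(10n)$ for every $\Gamma$, and Lemma 2.1(iii) completes the proof. ∎

The upper bound used only that the matrices $B$ have common eigenvectors and commonly ordered nonnegative eigenvalues. It therefore holds also for ridge regression as treated in [6].

The upper bound cannot be obtained by bounding the $c_{kj}$ one at a time. Let $n$ be odd, let $H$ be a matrix of signs of $O$, and suppose that the entries of $E=H-\sqrt n\,O$ have modulus at most $\epsilon$. The off-diagonal entries of

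$$H'H-nI=\sqrt n\,(O'E+E'O)+E'E$$

are odd integers. Taking Frobenius norms gives $n-1\le2n^{3/2}\epsilon+n^2\epsilon^2$, so that $\epsilon\ge cn^{-1/2}$.

## 5. Optimal Rotations for Equally Spaced Data

In this section $t_i=i/n$, the number $n$ is large, and constants may depend on $m$. Define

$$D(\omega)=\Bigl[\sum_{\xi\in\mathbb Z}(\omega+2\pi\xi)^{-2m}\Bigr]^{-1},\qquad F(x)=\frac{1-D(\pi x/n)/D(\pi)}{1+\lambda n^{2m}D(\pi x/n)},$$

with $D(0)=0$. The function $D$ is increasing and comparable to $\omega^{2m}$ on $[0,\pi]$. The following lemma is proved in the Appendix.

**Lemma 5.1.**

(i) *We have $d_j=n^{2m}D(\pi x_j/n)$, where $0\le x_1\le\dots\le x_n$ and $j-m-1\le x_j\le j$.*

(ii) *For each fixed $j>m$, $d_j$ converges as $n\to\infty$. The limits are positive and distinct.*

(iii) *Uniformly in $\lambda>0$, we have $0\le F(x)\le C(1-x/n)^2$ on $[0,n]$. Moreover, $F$ is analytic and bounded by $C$ on every disc $|z-x|\le cx$ with $0<x\le n$.*

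*Proof of the lower bound in Theorem 5.1.* Put $\sigma_j=\sqrt{d_j}$. For a fixed row $k$, consider

$$\Psi(z)=\sum_{j>m}\frac{c_{kj}\sigma_j^2}{\sigma_j^2-z^2}\ \prod_{l>m}\frac{\sigma_l-z}{\sigma_l+z}.$$

This function is bounded and analytic in the right half-plane. On the imaginary axis the product has modulus 1, and the sum equals $\sum_jc_{kj}b_j$ with $\lambda=-z^{-2}$. By (2.1) and the maximum principle, $|\Psi|\le n\delta(\Gamma)$. Evaluation at $z=\sigma_i$ gives

$$|c_{ki}|\le4n\,\delta(\Gamma)\prod_{l>m,\ l\ne i}\left|\frac{\sigma_l+\sigma_i}{\sigma_l-\sigma_i}\right| .$$

For $i=m+1,m+2,m+3$ the product is bounded uniformly in $n$. Indeed, each fixed factor is bounded by Lemma 5.1(ii), while $\sigma_l\ge cl^m$ for large $l$, and $\sum l^{-m}<\infty$ because $m\ge2$. Lemma 2.2 now gives $1\le Cn^2\delta(\Gamma)$, and Lemma 2.1(iii) applies. ∎

*Proof of the upper bounds in Theorem 5.1.* Write

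$$F_j=F(x_j),\qquad \Phi_k=\sum_jO_{kj}^2F_j,\qquad \bar F=\frac1n\sum_jF_j .$$

For fixed $\lambda$, the $b_j$ are proportional to $1-F_j$. Also $1-\bar F\ge c$, since $1-F_j\ge D(\pi x_j/n)/D(\pi)$. Hence

$$|\rho_k-1|\le C|\Phi_k-\bar F|.\tag{5.1}$$

We construct $O$ independently of $\lambda$, and all estimates will be uniform in $\lambda$.

Put $q=\lfloor n^{1/150}\rfloor$ and $r=4q^{12}$, so that $r^{12}\le n$. Call a quantity *negligible* if it is $O(n^Ce^{-cq})$. Divide the indices in $(r,n]$ into $O(\log n)$ *ranges* $(K,K']$ with $2K\le K'\le4K$. To each range attach the interval $[K-m-1,\min(K'+1,n)]$, and let $\|\cdot\|_\infty$ be the maximum norm on it. We use two classical facts about this interval.

(a) By Lemma 5.1(iii) and Bernstein's approximation theorem, $F$ is within $Ce^{-cq}$ of a polynomial of degree $q$.

(b) By Markov's inequality, every nonzero polynomial $P$ of degree at most $q$ has constant sign and modulus at least $\|P\|_\infty/2$ on some subinterval of length $cK/q^2$.

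Let $s$ be the remainder of $n$ modulo 4, and choose $N=2^a\in(n/8,n/4]$. Class 0 has $n_0=N+s$ rows, namely $N$ *main* rows and $s$ *extra* rows. We identify the main rows with $(\mathbb Z/2)^a$, whose characters are orthogonal sign vectors. Lemma 3.1 divides the other rows into classes 1, 2 and 3, which receive Hadamard bases. All $\pi_i$ exceed $1/8$.

If $s=0$, class 0 receives the normalized characters as its basis, the first $r$ of them are called $e_1,\dots,e_r$, and we go directly to Step 4. If $s>0$, Steps 1–3 construct its basis.

*Step 1. The extra rows.* Take $s$ rows of a Hadamard matrix of order 4, and repeat their columns with period 4. This gives vectors $\eta_j\in\{\pm1\}^s$ with $\sum\eta_j\eta_j'=4I$ over each period.

Put $n'=n-s-8r$. Consider the indices $j\le n'$ that lie in one range and in one residue class modulo 4. By Carathéodory's theorem there are weights $\mu_j\ge0$ on these indices, at most $q+1$ of them nonzero, such that

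$$\sum\mu_jP(x_j)=\sum P(x_j)\qquad\text{whenever }\deg P\le q .$$

Do this for every range and residue class. The indices with $\mu_j>0$ are called *nodes*. Their set $\mathcal N$ has $O(q\log n)$ elements, hence at most $q^2$. By (a) and Lemma 5.1(iii),

$$\frac1n\sum_{j\le r}F_j+\frac1n\sum_{j\in\mathcal N}\mu_jF_j=\bar F+O(n^{-2}).\tag{5.2}$$

We shall construct orthonormal vectors $e_j$ for $j\le r$ and for $j\in\mathcal N$. On the extra rows they equal $\eta_j/\sqrt{n_0}$ and $\sqrt{\mu_j/n}\,\eta_j$, respectively. Let $Y_1$ and $Y_2$ be the matrices with these columns, and let $Y=(Y_1\ Y_2)$. Each residue class has total node weight $(n'-r)/4$, so

$$YY'=\Bigl(\frac r{n_0}+\frac{n'-r}n\Bigr)I\le I .$$

On the main rows the vectors must have Gram matrix $I-Y'Y$, which is therefore nonnegative definite.

*Step 2. The first $r$ vectors.* For each $l<j\le r$ there is a vector $\alpha^{lj}\in\mathbb R^r$, independent of $\lambda$, with

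$$\alpha^{lj}_j=1,\qquad\alpha^{lj}_l=0,\qquad\|\alpha^{lj}\|_1\le C,\qquad\Bigl|\sum_i\alpha^{lj}_iF_i\Bigr|\le Cj^{-3}.\tag{5.3}$$

For bounded $j$, take the $j$th unit vector. For larger $j$, choose three of the four indices $j-(2m+3)u$, $u=1,2,3,4$, avoiding $l$. Subtract from $F(x_j)$ its quadratic extrapolation from the corresponding three points $x_i$. These points are at least 1 apart and within a bounded distance of $x_j$. Cauchy's estimate gives $|F'''(x)|\le Cx^{-3}$, and (5.3) follows.

Choose a group $\mathcal G$ of characters with $r^3<|\mathcal G|\le2r^3$. Select $h_1,\dots,h_r\in\mathcal G$ successively, avoiding earlier choices and products of three earlier choices. The products $h_lh_j$, $l<j$, are then distinct nontrivial characters. On the main rows put

$$\psi_i=-\frac1N\sum_{l<j\le r}(\eta_l'\eta_j)\,\alpha_i^{lj}\,h_lh_j,\qquad \tilde e_i=\frac{h_i(1+\psi_i)}{\sqrt{n_0}} .$$

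We have $|\psi_i|\le Cr^2/n$. Orthogonality of characters and (5.3) give

$$\tilde e_l'\tilde e_j=-\frac{\eta_l'\eta_j}{n_0}+O(r^4/n^2)\quad(l\ne j),\qquad\|\tilde e_j\|^2=1-\frac s{n_0}+O(r^4/n^2).$$

Let $\tilde E$ have columns $\tilde e_j$, and put $\tilde G=\tilde E'\tilde E$ and $G=I-Y_1'Y_1$. In operator norm, $G=I+o(1)$ and $\tilde G-G=O(r^5/n^2)$. Define the main-row parts of $e_1,\dots,e_r$ to be the columns of

$$E_1=\tilde E\,\tilde G^{-1/2}G^{1/2}=\tilde E\,\bigl(I+O(r^5/n^2)\bigr).$$

Then $E_1'E_1=G$, as required, and the columns of $E_1$ lie in the span of $\mathcal G$.

Each row of $\tilde E$ has squared norm $O(r/n)$. By (5.3), $|\sum_i\psi_iF_i|\le(C/n)\sum_jj^{-2}$. Thus, on every main row $k$,

$$\sum_{j\le r}e_j(k)^2F_j=\frac1{n_0}\sum_{j\le r}\bigl(1+2\psi_j(k)\bigr)F_j+O(r^6/n^3)=\frac1{n_0}\sum_{j\le r}F_j+O(n^{-2}).\tag{5.4}$$

*Step 3. The nodes.* Let $\mathcal G_1\supset\mathcal G$ be a group of characters of order $2|\mathcal G|$. Let the columns of $H$ be $|\mathcal N|$ distinct normalized characters from $\mathcal G_1\setminus\mathcal G$. The Schur complement

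$$\Sigma=I-Y_2'Y_2-Y_2'Y_1G^{-1}Y_1'Y_2$$

satisfies $0\le\Sigma\le I$. Define the main-row parts of the $e_j$, $j\in\mathcal N$, to be the columns of

$$E_2=-E_1G^{-1}Y_1'Y_2+H\Sigma^{1/2}.$$

The matrix $(E_1\ E_2)$ has Gram matrix $I-Y'Y$, so all vectors constructed so far are orthonormal. Since $\|Y_1\|^2=r/n_0$, each row of $E_2$ has squared norm $O(r^2/n^2+q^2/n)=O(q^2/n)$.

For $j\in\mathcal N$, let $\zeta_j$ be the function $Ne_j(k)^2$ on the main rows, minus its mean over those rows. Then $\sum_j|\zeta_j(k)|\le Cq^2$. We now cancel these fluctuations.

Cut each range into $q^5$ nearly equal consecutive parts. In each part choose an index that is not a node, and call it a *corrector*. By (b), the correctors $t$ of one range satisfy

$$\sum_t|P(x_t)|\ge cq^3\|P\|_\infty\qquad(\deg P\le q).$$

By the Hahn–Banach theorem, for each node $j$ in that range there are numbers $|\beta_{jt}|\le Cq^{-3}$ such that $P(x_j)=\sum_t\beta_{jt}P(x_t)$ for all such $P$. Put $\beta_{jt}=0$ when $j$ and $t$ lie in different ranges.

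For the correctors choose characters $\chi_t$ in distinct nontrivial cosets of $\mathcal G_1$. Let $e_t$ vanish on the extra rows, and on the main rows let

$$e_t=\frac{\chi_t}{\sqrt N}\Bigl(1-\sum_{j\in\mathcal N}\beta_{jt}\zeta_j\Bigr)^{1/2}.$$

The radicand is $1+O(1/q)$ and has mean 1, so $e_t$ is a unit vector. The span of $\mathcal G_1$ consists of all functions constant on the cosets of its annihilator, so it contains the square root. Hence the $e_t$ are orthogonal to one another and to the earlier vectors. On the main rows,

$$\sum_{j\in\mathcal N}e_j(k)^2F_j+\sum_te_t(k)^2F_t=\text{const}+\frac1N\sum_{j\in\mathcal N}\zeta_j(k)\Bigl(F_j-\sum_t\beta_{jt}F_t\Bigr).\tag{5.5}$$

Here the constant does not depend on $k$, and the last term is negligible by (a).

Let $\mathcal V$ be spanned by the extra coordinates, by $\mathcal G_1$, and by the cosets just used. Its dimension is $O(r^3q^5\log n)$, hence at most $r^4$. In particular, enough cosets were available. Complete the vectors already constructed to an orthonormal basis of $\mathcal V$, and call the added vectors *spare*. The normalized characters outside $\mathcal V$ complete the basis of class 0.

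*Step 4. Placing the special vectors.* For $j\le r$, put $e_j$ in a full group whose leading column has position $j$. Use the node and corrector vectors as singles, each in the position of its own index. Put the trailing columns, and the spare vectors as singles, in the last positions still free. These are among the last $2r^4$ positions, where $F_j=O(r^8/n^2)$.

Every basis vector not yet used vanishes on the extra rows and has constant modulus on the other rows of its class. However these vectors are placed, $\Phi_k$ is constant on each of classes 1, 2 and 3. If $s=0$, it is constant on class 0 as well.

Suppose $s>0$. In a row of class 0, the squared entries of the trailing and spare columns have sum $O(r^4/n)$. On a main row this holds because the projection onto $\mathcal V$ has diagonal entry at most $r^4/N$. On an extra row the sum is $(n-n')/n$. These columns therefore contribute $O(r^{12}/n^3)=O(n^{-2})$ to $\Phi_k$. It follows from (5.2) that $\Phi_k=\bar F+O(n^{-2})$ on the extra rows. It follows from (5.4) and (5.5) that $\Phi_k$ varies by $O(n^{-2})$ over the main rows.

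The average of $\Phi_k-\bar F$ over class $i$ is $T_i(F)/n_i$, where

$$T_i(F)=\sum_j(p_{ij}-\pi_i)F_j .$$

By (5.1) and Lemma 2.1(i), both upper bounds will follow if we make every $T_i(F)$ negligible. Since $\sum_iT_i=0$, it suffices to treat $i=1,2,3$.

*Step 5. Balancing the classes.* First fill the free positions with singles, by merging the four lists of unused basis vectors. Class $i$ makes up a proportion $\pi_i+O(r^4/n)$ of these vectors.

Put $S_{ij}=\sum_{l\le j}(p_{il}-\pi_i)$. This vanishes for $j\le r$ and for $j=n$. There are at most $q^6$ nodes and correctors in all. Hence, for $j$ in the range $(K,K']$,

$$|S_{ij}|\le C(q^6+Kr^4/n)\le CKq^{-6}.$$

Summation by parts gives $T_i(F)=\sum_{r<j<n}S_{ij}(F_j-F_{j+1})$. Let $T_{iK}$ be the part of this functional coming from the range $(K,K']$. For polynomials $P$,

$$|T_{iK}(P)|\le CK^2q^{-6}\|P'\|_\infty.\tag{5.6}$$

Cut the range into $q^3$ consecutive cells of nearly equal length $\ell\asymp Kq^{-3}$. Step 4 occupied $o(\ell)$ positions in each cell. Each cell therefore contains at least $\ell/10$ of the new singles of every class.

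For each $i=1,2,3$, and each ordered choice of two cells separated by exactly one cell, match $\lfloor\ell/100\rfloor$ new singles of class $i$ in the first cell with as many of class 0 in the second. There are enough singles to make all these matchings disjoint.

Suppose that position $j$, of class $i$, is matched with position $j^*$. Turning the two singles into a pair adds $\tau(F_{j^*}-F_j)$ to $T_i(F)$, where $\tau\in[0,1]$ is at our disposal. Only classes $i$ and 0 are affected.

Let $P$ be a nonconstant polynomial of degree at most $q$, and apply (b) to $P'$. The resulting subinterval contains at least $cKq^{-2}$ matches of class $i$ in each direction. For each of them, $|P(x_{j^*})-P(x_j)|\ge cKq^{-3}\|P'\|_\infty$. Summing over all matches of class $i$ in the range, and using (5.6), we get

$$\sum\bigl(P(x_{j^*})-P(x_j)\bigr)_+\ge cK^2q^{-5}\|P'\|_\infty\ge|T_{iK}(P)| .$$

For constant $P$ all three members vanish.

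The left side is the support function of the compact convex set of functionals $P\mapsto\sum\tau_j(P(x_{j^*})-P(x_j))$ with $0\le\tau_j\le1$. By the separation theorem this set contains $-T_{iK}$. We can therefore choose the plane rotations so as to cancel $T_{iK}$ on all polynomials of degree at most $q$.

Do this for every range and for $i=1,2,3$. By (a), every $T_i(F)$ is then negligible. ∎

## 6. Conclusions

Over the reals, the rotation argument for generalized cross-validation depends on the arithmetic of $n$. For cubic splines with $n\ge5$ it is exact precisely when a Hadamard matrix of order $n$ exists. For large $n$ it is correct to relative error $O(1/n)$, whatever the mesh and the data. When $4\nmid n$, the best possible error is of order $1/n$ on the worst mesh and, for fixed $m\ge2$, of order $1/n^2$ on the equally spaced mesh.

The bounds for $4\mid n$ are not claimed to be sharp, since Hadamard's conjecture would make the error zero. The lower bounds compare the functions $V_\Gamma$ and $V$, not their minimizers.

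## Appendix

Here we prove Lemmas 3.2 and 5.1.

*Proof of Lemma 3.2.* Let $N=2^a$ and $\nu=N+1$. For $0\le j,k<N$, with binary digits $j_i$ and $k_i$, put

$$w_{j+1}(k)=N^{-1/2}(-1)^{\sum_ij_ik_i+\sum_ij_ij_{i+1}} .$$

These are the Walsh vectors multiplied by the Rudin–Shapiro signs, and they are orthonormal.

Let $j$ run through a dyadic interval of length $2^l$. The exponent is then a quadratic polynomial over $\mathbb Z/2$ in the $l$ lowest digits. The radical of its bilinear form has at most two elements, because the equations $z_{i-1}+z_{i+1}=0$, with $z_{-1}=0$, determine $z$ from $z_0$. Squaring the sum of the signs shows that its modulus is at most $2^{(l+1)/2}$. Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. Hence

$$\Bigl|\sum_{j\in I}w_j(k)\Bigr|\le C\sqrt{|I|/N}.\tag{A.1}$$

Adjoin one coordinate, with unit vector $v_0$. For $j=1,\dots,N$ perform the plane rotation

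$$e_j=\frac{v_{j-1}+\sqrt{\nu-j}\;w_j}{\sqrt{\nu-j+1}},\qquad v_j=\frac{\sqrt{\nu-j}\;v_{j-1}-w_j}{\sqrt{\nu-j+1}},$$

and put $e_\nu=v_N$. The $e_j$ form an orthonormal basis, so (3.1) is trivial for $l=\nu$. For $l\le N$,

$$\sum_{j\le l}e_j(k)^2=v_0(k)^2+\sum_{j\le l}w_j(k)^2-v_l(k)^2,$$

$$v_l=\sqrt{\nu-l}\,\Bigl(\frac{v_0}{\sqrt\nu}-\sum_{j\le l}\frac{w_j}{\sqrt{(\nu-j)(\nu-j+1)}}\Bigr).$$

At the new coordinate the sum of squares is exactly $l/\nu$. At the other coordinates it is $l/N-v_l(k)^2$, so it suffices to show that $|v_l(k)|\le C\sqrt l/N$ there.

Summation by parts, with (A.1) applied to the intervals $[j,l]$, gives

$$|v_l(k)|\le C\sqrt{\frac{\nu-l}N}\,\Bigl[\frac{\sqrt l}N+\sum_{j\le l}\frac{\sqrt{l-j+1}}{(\nu-j)^2}\Bigr].$$

If $l\le N/2$, the bracket is $O(\sqrt l/N)$. If $l>N/2$, use $l-j+1\le\nu-j$ to see that the bracket is $O((\nu-l)^{-1/2})$. The required bound follows in both cases. ∎

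*Proof of Lemma 5.1.* The function $1/D$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$. Thus $D$ increases strictly on $[0,\pi]$, and $D'(\pi)=0$.

(i) Define $\Omega^\circ$ in the same way as $\Omega$, but using only periodic interpolants. Minimizing $J$ in terms of Fourier coefficients shows that $\Omega^\circ$ is circulant, with eigenvalues $n^{2m}D(2\pi l/n)$ for $0\le l<n$; compare [2, Lemma 2.2]. Its $j$th smallest eigenvalue is

$$d_j^\circ=n^{2m}D(2\pi\lfloor j/2\rfloor/n).$$

Clearly $\Omega\le\Omega^\circ$. The two quadratic forms agree at every $y$ whose natural spline interpolant satisfies $f^{(i)}(0)=f^{(i)}(1)$ for $0\le i<m$. Such $y$ form a subspace of codimension at most $m$. The minimax principle gives $d^\circ_{j-m}\le d_j\le d_j^\circ$ for $j>m$. For $j\le m$ take $x_j=0$.

(ii) The numbers $(1+d_j)^{-1}$ are the positive minimax values on $W_2^{(m)}$ of $Q_n(f)/(Q_n(f)+J(f))$, where $Q_n(f)=n^{-1}\sum f(i/n)^2$. We have

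$$\Bigl|Q_n(f)-\int_0^1f^2\Bigr|\le\frac Cn\Bigl(\int_0^1f^2+J(f)\Bigr).$$

Hence $d_j$ converges to the $j$th eigenvalue of the problem

$$(-1)^mf^{(2m)}=d\,f,\qquad f^{(i)}(0)=f^{(i)}(1)=0\quad(m\le i<2m).$$

It is classical that this problem has the eigenvalue 0 with multiplicity $m$, and that its other eigenvalues are positive and simple; see Pinkus [12, Chap. IV].

(iii) The first assertion follows from $0\le F(x)\le1-D(\pi x/n)/D(\pi)$ and $D'(\pi)=0$. For the second, note that $D(\omega)/\omega^{2m}$ is analytic near $[0,\pi]$ and positive on it. For small $c$, therefore, $D$ is bounded and has positive real part on all discs $|z-\omega|\le c\omega$ with $0<\omega\le\pi$. On the corresponding discs the denominator of $F$ has modulus at least 1, for every $\lambda>0$. ∎

## References

1. Alexeev, B., Jasper, J., Mixon, D.G.: Asymptotically optimal approximate Hadamard matrices. Preprint (2025)
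2. Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Numer. Math. **31**, 377–403 (1979)
3. Damm, T., Faßbender, H.: Simultaneous hollowization, joint numerical range, and stabilization by noise. SIAM J. Matrix Anal. Appl. **41**, 637–656 (2020)
4. de Launey, W., Gordon, D.M.: A comment on the Hadamard conjecture. J. Combin. Theory Ser. A **95**, 180–184 (2001)
5. Demmler, A., Reinsch, C.: Oscillation matrices with spline smoothing. Numer. Math. **24**, 375–382 (1975)
6. Golub, G.H., Heath, M., Wahba, G.: Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics **21**, 215–223 (1979)
7. Horn, A.: Doubly stochastic matrices and the diagonal of a rotation matrix. Amer. J. Math. **76**, 620–630 (1954)
8. Jaming, P., Matolcsi, M.: On the existence of flat orthogonal matrices. Acta Math. Hungar. **147**, 179–188 (2015)
9. Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101–1112 (1986)
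10. Matomäki, K., Maynard, J., Shao, X.: Vinogradov's theorem with almost equal summands. Proc. London Math. Soc. **115**, 323–347 (2017)
11. Paley, R.E.A.C.: On orthogonal matrices. J. Math. and Phys. **12**, 311–320 (1933)
12. Pinkus, A.: $n$-Widths in approximation theory. Berlin: Springer 1985
13. Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. **10**, 855–859 (1959)
14. Verheiden, E.: Integral and rational completions of combinatorial matrices. J. Combin. Theory Ser. A **25**, 267–276 (1978)
15. Wahba, G.: Statistical model building, machine learning, and the ah-ha moment. arXiv:1303.5153 (2013)
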